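\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hon}{\mathcal{H}}
\newcommand{\Cor}{\mathcal{S}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Relay}{\mathsf{Relay}}
\newcommand{\Gather}{\mathsf{Gather}}
\newcommand{\Seal}{\mathsf{Seal}}
\newcommand{\Eval}{\mathsf{Eval}}

\title{\LARGE\bf A Topology-Hiding Finite-Time Summation Method over Digraphs with Logarithmic Leakage to Byzantine Coalitions, Given Topology-Independent Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether the agents of a directed network can compute exact sums while hiding both their data and the network from agents that deviate arbitrarily. The network is synchronous, fixed and strongly connected. The agents know its size and a bound on its diameter, and they hold one-time keys that a trusted dealer generated independently of the graph and the data. We give a polynomial-cost protocol whose security needs no computational assumption. It tolerates any coalition, chosen before the execution, that omits at least one agent, even if the coalition hears every link. Up to an exponentially small error, a coalition that follows the protocol learns only the sums and what it knew already. A Byzantine coalition can choose its own inputs and force an abort, but it cannot otherwise change an output. Its additional knowledge, measured by maximal leakage, is logarithmic in the network size, word length, number of summations and security parameter. About one bit of leakage is shown to be unavoidable. The protocol yields a quantized gradient method with the same guarantees.
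\end{abstract}

\begin{keywords}
Distributed optimization, topology hiding, finite-time consensus, Byzantine adversary, directed graph.
\end{keywords}

\section{INTRODUCTION}

Suppose that $n$ agents, connected by one-way links, wish to solve
\begin{equation}\label{pro}
\min_{x\in\mathbb{R}^p}\ \sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is the secret of agent $i$. If they can add private vectors exactly in finite time, they can run gradient descent as a central server would.

Chen, Jiang, Charalambous and Shi \cite{chen} follow this route. They combine push-sum \cite{kempe}, state decomposition \cite{wang} and a minimal-polynomial computation. Their analysis leaves three issues open. First, an agent is protected only if it has an honest neighbor or an untapped link. Conditions of this kind also appear in \cite{gupta}. Second, the adversary is passive. Third, the agents are assumed not to know the network, but the network is not protected: the minimal polynomials expose eigenvalues of the weight matrix. Feedback designs that obstruct topology inference have since been proposed \cite{li}. An active adversary is especially hard to stop, because it can inject signals and identify the network from the response.

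In cryptography, hiding both the inputs and the graph is called topology-hiding computation. Moran, Orlov and Richelson \cite{mor} introduced it in the computational setting and showed that crashing nodes can make it impossible. Akavia, LaVigne and Moran \cite{alm} achieved it on all connected undirected graphs against passive coalitions, under public-key assumptions; see also \cite{bbkm}. Without a setup, computational assumptions are necessary in general \cite{bbcmm,minimal}. For stronger adversaries, Ball et al.\ \cite{bbmm} obtain small leakage by using secure hardware. LaVigne et al.\ \cite{lavigne} remove the hardware for nodes that may crash or choose bad randomness but otherwise follow the protocol.

We know of no earlier protocol for general graphs, even undirected ones, that tolerates arbitrary deviations by a majority without secure hardware. Nor do we know of one that is unconditionally secure given keys independent of the graph. This paper gives a protocol with both properties. The contributions are as follows.

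\begin{enumerate}
\item Given topology-independent one-time keys, \textbf{Algorithm \ref{alg2}} computes exact sums on every fixed strongly connected digraph at polynomial cost (\textbf{Theorem \ref{t1}}).
\item Against any static proper coalition of unlimited computing power that hears all links, it leaks nothing beyond the sums if the coalition is passive. If the coalition is Byzantine, it leaks $O(\log(n\ell T\kappa))$ bits in total over $T$ summations of $\ell$-bit words, and every honest output is correct or an abort. The error is exponentially small in $\kappa$ (\textbf{Theorem \ref{t2}}).
\item Every protocol leaks about one bit to some Byzantine coalition (\textbf{Proposition \ref{p1}}).
\end{enumerate}

This is a feasibility result. Unlike \cite{chen}, it needs a dealer and knowledge of $n$, and its keys and messages are long. The protocols of \cite{bbmm,lavigne} leak less against crashes.

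Several ingredients are standard: preprocessing by a dealer \cite{beaver}, random linear network coding \cite{ho}, the randomized polynomial for OR \cite{razborov}, authentication of subspaces \cite{agrawal}, and conditional disclosure by adding random multiples of checks \cite{gertner}. The new steps are masks that cancel on a graph unknown to the dealer, and a mechanism that makes a receiver commit to its decoding rule before it can decode.

\textit{Notations:} $\F_2$ is the binary field. Transmitted vectors, their sums and their spans are over $\F_2$. Logarithms are to base $2$, and $\bot$ denotes an abort.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

\subsection{Network Model}

The digraph $\G$ has nodes $1,\dots,n$, with $n\ge2$, and $N_i^-$ is the set of in-neighbors of $i$. In each synchronous round a node broadcasts one binary string to its out-neighbors. Our nodes use only the sum of the strings they receive, which we call what they \emph{hear}. A missing or malformed string counts as zero.

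\begin{assumption}\label{a1}
$\G$ is fixed and strongly connected. Each node knows its label, $n$, and a common bound $D\le n-1$ on the diameter.
\end{assumption}

\begin{assumption}\label{a2}
A trusted dealer gives the nodes correlated random keys, generated independently of $\G$ and of all data. It takes no further part.
\end{assumption}

\subsection{The Summation Task}

Inputs lie in $\Gamma=(\mathbb{Z}/2^{\ell/p}\mathbb{Z})^p$, where $p$ divides $\ell$, and are written with $\ell$ bits. In summation $t=1,\dots,T$, node $i$ has an input $q_i(t)$, computed from its private data and its earlier outputs. Every node should output $\sum_iq_i(t)$.

\subsection{Information Set and Privacy Model}

Before the keys are dealt, the adversary chooses a proper subset $\Cor$ of the nodes, possibly empty. The remaining nodes form the honest set $\Hon$. The adversary has unlimited computing power. Its \emph{view} consists of its coins, the data and keys of $\Cor$, and all broadcasts of all honest nodes.

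\begin{definition}
A \emph{Byzantine} adversary chooses in each round, after seeing the honest broadcasts of that round, a \emph{disturbance} for every $i\in\Hon$. Node $i$ hears this disturbance plus the sum of the broadcasts of $N_i^-\cap\Hon$. The adversary is \emph{passive} if $\Cor$ follows the protocol and each disturbance is the sum of the broadcasts of $N_i^-\cap\Cor$.
\end{definition}

This model covers silence, conflicting messages to different neighbors, and signals injected from outside. Prior knowledge, such as the edges incident to $\Cor$, is built into the adversary's strategy.

A \emph{simulator} is given the strategy and the data of $\Cor$, but neither $\G$ nor the honest data. In each summation it may submit inputs for $\Cor$ to a trusted party. That party adds the honest inputs, computed from the earlier sums, and returns the sum. Finally the simulator outputs a view.

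\begin{definition}\label{dleak}
A protocol \emph{leaks at most $\log\Lambda$ bits with error $\varepsilon$} if every Byzantine adversary has a simulator $\Sim$ such that
\begin{equation}\label{leak}
\Pr[\text{view}\in E]\le\Lambda\Pr[\Sim\in E]+\varepsilon
\end{equation}
for all graphs, all data and all sets $E$ of views.
\end{definition}

This is an approximate form of maximal leakage \cite{issa}. For example, draw $\G$ from any prior, independently of the data. If no value of some function of $\G$ has prior probability above $\pi$, then \eqref{leak} shows that no attack guesses that value with probability above $\Lambda\pi+\varepsilon$.

\section{MAIN RESULTS}

Fix a positive integer $\kappa$, and put
\[
J=Tn(n\ell+\kappa),\qquad \varepsilon=8nJ\,2^{-\kappa}.
\]

\subsection{Finite-Time Linear Relays}

A \emph{linear routine} is a fixed schedule of \emph{slots}, each owned by a node. In slot $s$ the owner broadcasts a vector $b_s\in\F_2^M$. This vector is the sum of an \emph{injection} $\iota_s$ and a public linear combination of vectors that the owner broadcast or heard earlier. We describe only the linear part, and every slot may carry an injection.

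Let $d=\lceil\log 2D\rceil$. A \emph{probe} from $u$ to $u'$ uses a public table of uniform weights $\theta_{i,k}\in\F_{2^d}$. To send $X\in\F_2^M$, set $z_u(0)=\theta_{u,0}X$ and $z_i(0)=0$ for $i\ne u$, and iterate
\[
z_i(k)=\theta_{i,k}\Big(z_i(k-1)+\sum_{j\in N_i^-}z_j(k-1)\Big),\quad 1\le k\le D.
\]
Each $z_i(k)$ is broadcast as $d$ binary vectors, one per slot. The result of the probe is the first binary component of $z_{u'}(D)$. Whatever is heard outside probes is discarded.

In $\Relay(u,u')$, node $u$ first broadcasts a vector $X$ in an \emph{input slot}, and $u'$ sets $Y=0$. Then come $K=11\lceil\kappa+2\log n\rceil$ trials, each with two fresh tables:
\begin{enumerate}
\item $u$ sends $X$ to $u'$ with the first table;
\item $u'$ adds $Y$ to the result and sends this back with the second table;
\item $u$ sends what it obtained with the first table, and $u'$ adds the result to $Y$.
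\end{enumerate}
Finally $u'$ broadcasts $Y$ in an \emph{output slot}. The dealer draws the tables once, and every run of $\Relay(u,u')$ uses the same ones.

The routine $\Gather(u)$ runs $\Relay(i,u)$ for all $i$ in parallel. Node $u$ then broadcasts the sum of their outputs in its own output slot.

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, the following holds with probability at least $1-2^{-\kappa}$ over the tables. Every undisturbed relay or gather has output $\sum_sh_s\iota_s$, where $h_s=1$ on its input slots. The bits $h_s$ depend on the routine, $\G$ and the tables, but not on $M$ or the injections.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Slots will be masked by \emph{tokens}. These are independent uniform vectors, each given by the dealer to one node. A token indexed by a slot belongs to the owner of that slot. Every evaluation, seal and rehearsal defined below uses fresh tokens, in dimension
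\begin{equation}\label{dim}
M=(\text{its number of tokens})+J+n+\kappa.
\end{equation}

\subsection{Hidden Evaluation and Sealed Broadcast}

The masks reach the output through the coefficients $h_s$, which the dealer does not know. Algorithm \ref{alg1} therefore uses each routine twice. The second set of masks cancels the image of the first under a linear functional that no proper coalition knows.

Each node $j$ has a bit string called its \emph{record}. Let $\xi_{j,m}$ range over the monomials of degree at most two in these bits, including the constant $1$. The dealer chooses secret bits $\gamma_{j,m}$, and node $u$ is to obtain
\[
P=\sum_jP_j,\qquad P_j=\sum_m\gamma_{j,m}\xi_{j,m}.
\]
The tokens are $a_s,a'_s$ for every slot of every $\Relay(u,j)$, then $g_s$ for every slot of $\Gather(u)$, and $v_{j,m}$, held by node $j$. The dealer draws linear functionals $\phi_1,\dots,\phi_n$ uniformly subject to the following conditions, where $\phi=\sum_j\phi_j$:
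\begin{equation}\label{con}
\phi(v_{j,m})=\gamma_{j,m},\qquad \phi(a_s)=\phi_j(a'_s)\ \text{ for }s\in\Relay(u,j).
\end{equation}
Node $j$ receives $\phi_j$, and the owner of $g_s$ receives the bit $\bar g_s=\phi(g_s)$.

\begin{algorithm}[ht]
\caption{Hidden Evaluation $\Eval(u,P)$}\label{alg1}
\begin{algorithmic}[1]
\State For all $j$, run $\Relay(u,j)$ with injections $a_s$. Call its output $A_j$.
\State Run $\Gather(u)$ with injections $g_s$. In its input slot, node $j$ forwards $A_j$ and also injects $\sum_m\xi_{j,m}v_{j,m}$. Call the output $X$.
\State For all $j$, run $\Relay(u,j)$ with injections $a'_s$. Node $u$ forwards $X$ in the input slot. Call the output $X_j$.
\State Run $\Gather(u)$ on single bits with injections $\bar g_s$. In its input slot, node $j$ also injects $\phi_j(X_j)$. Return the output.
\end{algorithmic}
\end{algorithm}

The forwarded vectors are earlier broadcasts of the same node, so they count as part of the linear combination.

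The routine $\Seal(i,z)$ gives every node a copy of a bit string $z$ that it cannot read. It has a token $e_s$ for each slot, and node $i$ holds a token $v_m$ for each bit of $z$. In slot $0$, node $i$ injects $e_0+\sum_mz_mv_m$. It forwards this broadcast through $\Relay(i,j)$ for every $j$, with injections $e_s$. Let $o_j$ be the output at $j$.

The dealer extends these tokens to a basis. For a vector $b$, let $\alpha(b)$ be its coordinate on $e_0$, and let $\zeta(b)$ be its coordinates on the $v_m$. The \emph{copy} held by $j$ is $z^j=\zeta(o_j)$. It is a linear function of $o_j$ with coefficients known to the dealer.

\subsection{Topology-Hiding Summation Algorithm}

Direct use of $\Eval$ is unsafe against Byzantine nodes. A receiver that already knows the answer can inject a disturbance and read off one of the bits $h_s$, and it can repeat this in every call.

We therefore deliver a bit $\beta$ in two halves, each individually uniform. Between the halves, the receiver must seal the first half together with a description of how it will compute the second. The first half is unpredictable, so a receiver that has perturbed it can seal the correct value only by guessing the perturbation. After one wrong guess, everything the adversary sees is noise.

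The delivery of one bit is called a \emph{step}, and there are $J$ steps in all. In a step with receiver $u$, the dealer gives a token $w_s$ and a uniform bit $\bar w_s$ to each slot of $\Gather(u)$. It fixes a linear functional $\nu$ with $\nu(w_s)=\bar w_s$ for all $s$.

For each summation, node $i$ also receives a uniform mask $r_i\in\Gamma$ and the total $r=\sum_jr_j$. The record of a node consists of everything it has broadcast or heard in seals, rehearsals and releases so far. Traffic within evaluations is not recorded.

\begin{algorithm}[ht]
\caption{Topology-Hiding Summation}\label{alg2}
\begin{algorithmic}[1]
\State For all $i$, run $\Seal(i,y_i)$ with $y_i=q_i(t)+r_i\in\Gamma$.
\For{$u=1,\dots,n$}
\For{each bit $\beta$ of the string $(y_1,\dots,y_n,0^\kappa)$}
\State \emph{Rehearsal:} run $\Gather(u)$ with injections $w_s$. Call the broadcasts $b_s$ and the output $w$.
\State $c\gets\Eval\big(u,\ \beta^u+\nu(w)+\sum_C\rho_C\,C\big)$.
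\State Run $\Seal(u,(w,c))$.
\State \emph{Release:} run $\Gather(u)$ with injections $\bar w_s$. Call the broadcasts $\bar b_s$ and the output $\bar w$.
\State Node $u$ decodes $\beta$ as $c+\bar w$.
\EndFor
\State If its last $\kappa$ decoded bits are zero, $u$ outputs $\sum_iy_i-r$, using the decoded $y_i$. Otherwise it outputs $\bot$.
\EndFor
\end{algorithmic}
\end{algorithm}

Here $\beta^j$ is the copy of $\beta$ held by $j$, and $\beta^j=0$ for the last $\kappa$ bits. A node that has output $\bot$ continues to take part, with input zero and output $\bot$.

In line 5, $C$ ranges over the \emph{checks} of all completed seals and steps, including those of earlier summations. The $\rho_C$ are secret uniform bits, drawn afresh for each evaluation. A check is an expression $C=C_i+C_j$, where the two terms have degree at most two in the records of $i$ and $j$, and $i=j$ is allowed. The term $\rho_CC_i$ goes into $P_i$, and $\rho_CC_j$ goes into $P_j$. The check \emph{fails} if $C=1$, and it is \emph{honest} if $i,j\in\Hon$. The checks express the following conditions, coordinate by coordinate.

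\begin{itemize}
\item[(C0)] For all $i\ne j$, the trivial check with $C_i=C_j=1$.
\item[(C1)] For each seal and node $j$, $\alpha(o_j)=1$. Every vector $b$ that $j$ broadcast or heard in the seal lies in the span of its tokens and satisfies $\zeta(b)=\alpha(b)z^j$.
\item[(C2)] For each seal and all $i,j$, $z^i=z^j$.
\item[(C3)] For each step and slot $s$ of its rehearsal, $b_s$ lies in the span of the rehearsal tokens, and $\bar b_s=\nu(b_s)$. These checks belong to the owner of $s$.
\item[(C4)] For each step and node $j$, the copy $w^j$ lies in that span, with coefficient $1$ on the token of every input slot. Moreover, $c^j=\beta^j+\nu(w^j)$.
\end{itemize}

No node learns the value of a check directly. Its coefficients depend only on the dealer's randomness, so all keys can be prepared in advance. If the tokens of any one routine are linearly dependent, the dealer instead draws all $\phi_j$ and $\bar g_s$ uniformly.

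To solve \eqref{pro}, the nodes start from a common $x(0)$. In summation $t$, node $i$ submits $\nabla f_i(x(t-1))$, rounded to a fixed-point grid. Each node then subtracts $1/(nL)$ times the sum from $x(t-1)$, where $L$ is a Lipschitz constant of the gradients.

\subsection{Convergence Analysis}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let all nodes follow Algorithm \ref{alg2} without outside interference.

1) With probability at least $1-\varepsilon$, every node outputs all $T$ sums exactly. A summation takes $O(n(n\ell+\kappa)(\kappa+\log n)D)$ rounds. Key lengths, message lengths and computation are polynomial in $n,\ell,T,\kappa$.

2) Suppose each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, rounding changes each gradient by at most $\Delta$ in norm, and the sums do not overflow. On the event in part 1, the minimizer $x^\star$ of \eqref{pro} satisfies, for $t\le T$,
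\[
\|x(t)-x^\star\|\le(1-\mu/L)^t\|x(0)-x^\star\|+\Delta/\mu.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\subsection{Privacy-Preserving Performance Analysis}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, $T$ runs of Algorithm \ref{alg2} have the following properties for every proper coalition $\Cor$ chosen in advance.

1) The view of a passive adversary is within total variation distance $\varepsilon$ of the output of a simulator.

2) Against Byzantine adversaries, the protocol leaks at most
\[
\log(2J)=\log\big(2Tn(n\ell+\kappa)\big)
\]
bits with error $\varepsilon$.

3) Against a Byzantine adversary, with probability at least $1-\varepsilon$, every honest output in every summation $t$ is either $\bot$ or
\[
\sum_{i\in\Hon}q_i(t)+\sum_{i\in\Cor}\hat q_i(t).
\]
The values $\hat q_i(t)$ are determined by the adversary's view at the end of line 1, through a rule that does not involve $\G$.
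\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{remark}
The simulators run in polynomial time, apart from running the adversary. The proofs of parts 2 and 3 use no property of the links. They remain valid under any predetermined sequence of link changes or failures.
\end{remark}

\begin{remark}
If only passive security is needed, the terms $\rho_CC$ can be dropped and all steps of a summation run simultaneously. The proof of part 1 is unchanged, and a summation takes $O((\kappa+\log n)D)$ rounds.
\end{remark}

\section{AN EXAMPLE OF UNAVOIDABLE LEAKAGE}

The following variant of the disconnection argument of \cite{mor} shows that part 1 of Theorem \ref{t2} cannot extend to Byzantine nodes.

\begin{proposition}\label{p1}
Suppose a protocol with topology-independent keys computes a sum, with error probability at most $\varepsilon'$, on all strongly connected four-node digraphs. If it leaks at most $\log\Lambda$ bits with error $\varepsilon'$, then $\Lambda\ge2-2^{-\ell}-3\varepsilon'$.
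\end{proposition}
\begin{proof}
Let $\G_0$ be the bidirectional path $3,1,2,4$, and let $\G_1$ also link $3$ and $4$ in both directions. The coalition $\{1,2\}$ follows the protocol as if the link between $1$ and $2$ were absent. Let $E$ be the set of views in which node $1$ outputs the true sum.

On $\G_1$ this is a valid execution on the path $1,3,4,2$, so $\Pr[E]\ge1-\varepsilon'$. On $\G_0$ the output of node $1$ does not depend on $q_4$, so $\Pr[E]\le2^{-\ell}$ for some $q_4$. Fix this $q_4$. Apply \eqref{leak} to $E$ on $\G_1$ and to its complement on $\G_0$, and add the two inequalities.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}

Keys chosen independently of the network suffice for exact, unconditionally topology-hiding summation on every fixed strongly connected digraph. Byzantine behavior by any proper coalition gains only logarithmically many bits over an entire optimization run.

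It remains open whether the leakage can be made constant. Other questions are how far the keys can be shortened, and whether computational assumptions allow reusable keys with the same Byzantine guarantee.

\appendix

\subsection{Proofs of Lemma \ref{l1} and Theorem \ref{t1}}\label{appA}

\emph{Lemma \ref{l1}.} By linearity, the output is $\sum_sh_s\iota_s$ with coefficients independent of $M$. To find the coefficient of an input slot, set all other injections to zero.

In a probe, $z_{u'}(D)=\theta_{u,0}QX$. Here $Q$ is the sum of $\prod_{k=1}^D\theta_{i_k,k}$ over the walks $u=i_0,\dots,i_D=u'$ that may pause at a node. Such a walk exists, and distinct walks give distinct monomials. By the Schwartz--Zippel lemma, $\Pr[Q=0]\le D/2^d\le1/2$. Given $Q\ne0$, the product $\theta_{u,0}Q$ is uniform. So the probe multiplies $X$ by a bit that equals $1$ with probability at least $1/4$.

Let $h',h''$ be these bits for the two tables of a trial. The trial replaces $Y$ by
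\[
Y+h'h''(h'X+Y)=Y+h'h''(X+Y).
\]
Hence $Y=X$ from the first trial with $h'=h''=1$ onward. The probability that some pair of nodes has no such trial is at most $n^2(15/16)^K\le2^{-\kappa}$.

\emph{Theorem \ref{t1}, part 1.} There are at most $4J$ routines with tokens. By \eqref{dim}, each has dependent tokens with probability at most $2^{-\kappa}$. Exclude these events and the failure of Lemma \ref{l1}.

In Algorithm \ref{alg1}, $X_j=X+\sum_sh_sa'_s$ and $A_j=\sum_sh_sa_s$, with the same coefficients. So \eqref{con} gives $\phi_j(X_j)=\phi_j(X)+\phi(A_j)$. With $h_s$ now denoting the coefficients of $\Gather(u)$, the output is
\[
\phi\Big(X+\sum_jA_j+\sum_sh_sg_s\Big)=\phi\Big(\sum_{j,m}\xi_{j,m}v_{j,m}\Big)=P.
\]

In a seal, every vector is a combination of $e_0+\sum_mz_mv_m$ and the other $e_s$. In $o_j$, the first of these has coefficient $1$. This gives (C1) and (C2). The release is the image of the rehearsal under $\nu$, which gives (C3) and $\bar w=\nu(w)$. By induction no earlier check fails, so $c=\beta+\nu(w)$. Together with Lemma \ref{l1}, this gives (C4) and correct decoding.

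A step takes $O(KD)$ rounds. Rehearsals have polynomial dimension, and hence so do seals. Records exclude evaluations, so records and evaluations also have polynomial size.

\emph{Part 2.} The exact gradient step with stepsize $1/L$ for $\frac1n\sum_if_i$ is a $(1-\mu/L)$-contraction. Rounding adds at most $\Delta/L$ per iteration, and the resulting geometric series is at most $\Delta/\mu$.

\subsection{Proof of Theorem \ref{t2}}\label{appB}

We compare the real view with a uniform one. Each step at most doubles its probability, and after a failed honest check no step changes it. Before such a failure, each doubling is accounted for by an equation that a simulator can impose without knowing $\G$.

Fix $\G$, the data, the adversary's coins, the tables, and the masks $r_i$ of all summations. Let $\omega$ list the remaining keys of $\Cor$, all honest broadcasts, and the honest tokens $v_m$ and $v_{j,m}$. It is a bit string of fixed length and determines the view. Write $\mathsf P$ for its real distribution and $\mathsf U$ for the uniform one.

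\smallskip
\emph{1) The density factors over the steps.}
Any value of $\omega$ determines the disturbances through the adversary's strategy. Through $\G$, it then determines what each honest node hears. It therefore determines the honest records, sealed strings, vectors $X_j$ and injections. These in turn determine all tokens and all bits $\bar w_s$.

By induction over the rounds, the execution produces $\omega$ if and only if:
\begin{itemize}
\item[(a)] the tokens and the bits $\bar w_s$ take those values; and
\item[(b)] for every step $l$, the string $Z_l$ takes the value that $\omega$ prescribes.
\end{itemize}
Here $Z_l$ refers to the evaluation in step $l$. It lists the keys $\phi_j$ and $\bar g_s$ held by $\Cor$, and the honest injections in line 4 of Algorithm \ref{alg1}. These injections are computed at the fixed vectors $X_j$ determined by $\omega$.

The variables in (a) are uniform, and given them the $Z_l$ are independent. The total number of bits in (a) and (b) equals the length of $\omega$. Hence
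\begin{equation}\label{fact}
\mathsf P(\omega)=\mathsf U(\omega)\prod_{l=1}^JR_l(\omega),
\end{equation}
where $R_l$ is the conditional probability of the prescribed value of $Z_l$, divided by its uniform probability.

\smallskip
\emph{2) Every $R_l$ is at most $2$.}
If some routine has dependent tokens, then $R_l=1$ by the dealer's rule. Otherwise pick any $i\in\Hon$, and let $s(j)$ be the input slot of node $j$ in $\Gather(u)$. Use $(\phi_j)_{j\ne i}$ and $\phi$ as variables.

Put $\tilde a_s=a_s+a'_s$ on the slots of $\Relay(u,i)$, and $\tilde a_s=a_s$ on the other relays. Then \eqref{con} prescribes $\phi(v_{j,m})=\gamma_{j,m}$, and prescribes each $\phi(\tilde a_s)$ as a function of $(\phi_j)_{j\ne i}$. The vectors $v_{j,m},\tilde a_s,g_s$ are linearly independent. Therefore
\[
\Theta=\big((\phi_j)_{j\ne i},\ (\bar g_s)_{s\ne s(i)}\big)
\]
is uniform and independent of the bits $\rho_C$. Given $\Theta$ and the $\rho_C$, the functional $\phi$ is uniform subject to its values on
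\[
W=\mathrm{span}\{v_{j,m},\ \tilde a_s,\ g_s\ (s\ne s(i))\}.
\]

All coordinates of $Z_l$ except the injection in slot $s(i)$ are functions of $\Theta$. They are jointly uniform, since each honest injection among them contains its own bit $\bar g_s$. The one remaining coordinate is
\begin{equation}\label{last}
\psi=\phi(X_i+g_{s(i)})+\sum_{j\ne i}\phi_j(X_i).
\end{equation}
Thus $R_l\le2$, and in particular $\mathsf P\le2^J\mathsf U$.

\smallskip
\emph{3) Degenerate executions are rare.}
For honest $j$, let $\tilde g_j=g_{s(j)}+\sum_m\xi_{j,m}v_{j,m}$ be its injection in slot $s(j)$ in line 2 of Algorithm \ref{alg1}. Call $\omega$ \emph{regular} if:
\begin{itemize}
\item[(i)] the tokens of each routine are linearly independent;
\item[(ii)] in each rehearsal, the honest broadcasts and the tokens of $\Cor$ are together linearly independent;
\item[(iii)] in each evaluation, the honest $v_{j,m}$ are linearly independent modulo $W'$. Here $W'$ is spanned by $X_j$ and $\tilde g_j$ for $j\in\Hon$, together with all tokens of the evaluation other than the honest $v_{j,m}$ and $g_{s(j)}$.
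\end{itemize}

A set of $k$ uniform vectors is dependent modulo a fixed $k'$-dimensional space with probability at most $2^{k+k'-M}$. Condition (i) fails with probability at most $4J2^{-\kappa}$, as before.

Under $\mathsf U$, the vectors in (ii) are uniform. The generators of $W'$ are honest broadcasts, honest injections or keys of $\Cor$. They are determined by the view and $\G$, so under $\mathsf U$ they are independent of the honest $v_{j,m}$. By \eqref{dim}, each of the $2J$ conditions in (ii) and (iii) fails under $\mathsf U$ with probability at most $2^{-J-\kappa}$. Since $\mathsf P\le2^J\mathsf U$,
\begin{equation}\label{reg}
\mathsf P(\omega\text{ is not regular})\le6J2^{-\kappa}.
\end{equation}

\smallskip
\emph{4) After a failed honest check, $R_l=1$.}
Let $\omega$ be regular, and suppose that evaluation $l$ includes a failed honest check $C=C_i+C_j$. Use this $i$ in \eqref{last}. It suffices to show that $\psi$ is uniform given $\Theta$.

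This is immediate if $X_i+g_{s(i)}\notin W$. Otherwise $X_i$ is a combination of tokens. For honest $k$, let $\delta_k$ be its coefficient on $g_{s(k)}$, so that $\delta_i=1$. Condition (iii) forces its coefficient on $v_{k,m}$ to be $\delta_k\xi_{k,m}$. Consequently,
\[
\psi=\sum_{k\in\Hon}\delta_kP_k+\psi',
\]
where $\psi'$ depends only on $\Theta$ and the coefficients $\gamma_{k,m}$ with $k\in\Cor$. In particular, $\psi'$ does not involve the bit $\rho$ of any honest check.

If $\delta_j=1$, then $\rho_C$ appears in $\psi$ with coefficient $C_i+C_j=1$. If $\delta_j=0$, then $j\ne i$, and the bit of the trivial check (C0) for $i,j$ appears with coefficient $1$. In either case $\psi$ is uniform given $\Theta$.

\smallskip
\emph{5) Passed checks imply equations that do not involve $\G$.}
We first assign a \emph{presumed string} to each seal. If the sender is honest, it is the string that the sender seals. This is either its masked input or a pair of its own broadcasts.

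If the sender is in $\Cor$, let $V$ be the span of the honest broadcasts and disturbances in that seal and of the tokens $e_s$, $s\ne0$, held by $\Cor$. The presumed string is the unique $z$ with $e_0+\sum_mz_mv_m\in V$, provided exactly one exists. It is computed from the view alone.

Suppose that $\omega$ is regular and the honest checks of the seal pass. By (C2), all honest copies equal one string $z$. We claim that $z$ is the presumed string. For an honest sender, apply (C1) to its broadcast in slot $0$. For a sender in $\Cor$, put
\[
V_z=\mathrm{span}\Big\{e_0+\sum_mz_mv_m,\ \ e_s\ (s\ne0)\Big\}.
\]
By (C1), everything broadcast or heard by honest nodes lies in $V_z$. Hence the disturbances do too, and $V\subseteq V_z$. Conversely, each honest token $e_s$ is a combination of honest broadcasts and disturbances, so it lies in $V$. An honest output $o_j\in V$ has $\alpha(o_j)=1$. Therefore $V=V_z$, and (i) gives the claim.

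Now consider step $l$. Let $(\hat w,\hat c)$ be the presumed string of its seal. Let $\hat\beta$ be the relevant bit of the presumed masked inputs, or zero in the last $\kappa$ steps of a receiver. Suppose that all presumed strings so far exist, that (ii) holds for this rehearsal, and that
\begin{equation}\label{exp}
\hat w=\sum_{s\in A}b_s+\sum_{s\in B}w_s,\qquad A\ne\emptyset,
\end{equation}
where $A$ consists of honest slots and $B$ of slots of $\Cor$. Then \emph{equation $l$} is
\begin{equation}\label{eq}
\sum_{s\in A}\bar b_s+\sum_{s\in B}\bar w_s=\hat c+\hat\beta.
\end{equation}
Otherwise it is undefined. When defined, it is a nontrivial affine equation in the honest release bits. It can be written down before the release starts, from the view and the honest masked inputs. For an honest receiver, $A$ is just the output slot and $B$ is empty, so \eqref{eq} says that the receiver decodes $\hat\beta$.

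Suppose that $\omega$ is regular and all honest checks up to the end of step $l$ pass. We show that equation $l$ is defined and holds. By (C3), (ii) and a dimension count, the honest $b_s$ and the tokens of $\Cor$ form a basis of the span of the rehearsal tokens. By (C4), $\hat w$ lies in this span and has a nonzero coefficient on an honest token. So \eqref{exp} holds with $A\ne\emptyset$. Applying $\nu$ and using (C3) and (C4) gives \eqref{eq}.

\smallskip
\emph{6) The simulators.}
For $0\le\lambda\le J$, define $\Sim_\lambda$ as follows. It runs the adversary and draws the coordinates of $\omega$ uniformly, with one exception. In a step $l\le\lambda$, if equations $1,\dots,l$ are defined, it draws the honest release bits uniformly among the solutions of equation $l$. Thus
\begin{equation}\label{sim}
\Sim_\lambda(\omega)=2^\lambda\mathsf U(\omega)\quad\text{if equations }1,\dots,\lambda\text{ hold}.
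\end{equation}

This procedure never uses $\G$, but it does use the honest masked inputs. We now average over the masks. In each summation, the simulator submits $\hat q_i=\hat y_i-r_i$ for $i\in\Cor$, where $\hat y_i$ is the presumed string, or zero if none exists.

As long as equations are being imposed, all earlier honest outputs equal the trusted party's sums. So the honest inputs are those of the ideal process. Given $r$ and the masks of $\Cor$, the honest masked inputs are uniform subject to their total. The simulator computes this total from the returned sum and samples them itself. Once it stops imposing equations, it no longer needs them. Hence $\Sim_\lambda$, with random masks, tables and coins, is a valid simulator. The inequalities below are preserved by this averaging.

\smallskip
\emph{7) Proof of parts 1 and 2.}
Let the adversary be passive, let the tables satisfy Lemma \ref{l1}, and let $\omega$ be regular with $\mathsf P(\omega)>0$. No check fails, by Appendix \ref{appA}, so all $J$ equations hold. Then $\mathsf P(\omega)\le2^J\mathsf U(\omega)=\Sim_J(\omega)$. The total variation distance is therefore at most $(6J+1)2^{-\kappa}\le\varepsilon$, which proves part 1.

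Now let the adversary be Byzantine and $\omega$ regular. Let $\tau$ be the first step by whose end an honest check has failed, and put $\tau=J$ if there is none. Every later evaluation includes the failed check, so $R_l=1$ for $l>\tau$. Equations $1,\dots,\tau-1$ hold. By \eqref{fact} and \eqref{sim},
\begin{equation}\label{dom}
\mathsf P(\omega)\le2^\tau\mathsf U(\omega)=2\,\Sim_{\tau-1}(\omega).
\end{equation}
Let $\Sim$ choose $\lambda$ uniformly from $\{0,\dots,J-1\}$ and run $\Sim_\lambda$. Then $\mathsf P(\omega)\le2J\,\Sim(\omega)$ for all regular $\omega$. With \eqref{reg}, this proves part 2.

\smallskip
\emph{8) Proof of part 3.}
Fix an honest node $u$, and suppose that $\omega$ is regular and $u$ outputs a wrong value other than $\bot$. Then an honest check failed no later than the last data step of $u$ in that summation. Otherwise $u$ would have decoded the presumed strings, by \eqref{eq}.

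Since an abort is permanent, $u$ decoded only zeros in its first complete block of $\kappa$ test steps after step $\tau$. For a fixed value of $\tau$, this is a fixed set of steps. Under $\Sim_{\tau-1}$, the broadcasts of $u$ in these steps are uniform, so all $\kappa$ decoded bits vanish with probability $2^{-\kappa}$.

Sum \eqref{dom} over these executions, over the $J$ values of $\tau$, and over $u$. Adding \eqref{reg}, the probability of a wrong honest output is at most $(2nJ+6J)2^{-\kappa}\le\varepsilon$. \hfill$\blacksquare$

\end{document}
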